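\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\problem}[3]{\begin{center}\fbox{\parbox{0.94\textwidth}{\textsc{#1}\\[3pt]\textbf{Input:} #2\\\textbf{Output:} #3}}\end{center}}

\title{One Spare Seat per Table: Designing Near-Optimal\\ Pairwise-Stable Seatings under Strict Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seating arrangement is pairwise-stable if no two agents prefer each other to their best neighbours. Glitzner recently gave efficient algorithms that minimise the number or the size of tables and teams under this criterion. Their solutions are optimal relative to a \emph{bundle}, a fixed division of the agents into groups of at most three. We compete with all stable arrangements instead.

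Suppose that preferences are complete and strict, and that the planner may choose the shape of the tables. We give a polynomial-time algorithm that finds a stable arrangement on $t$ tables with $s+1$ seats whenever one exists on $t$ tables with $s$ seats. Packing a bundle can require $s+2$ seats, whichever bundle is used. The spare seat is necessary unless $\mathrm P=\mathrm{NP}$: the exact problem is NP-complete for every fixed $s\ge3$ that is not a multiple of six, and it is tractable for all other $s$. The freedom of design is necessary too: if tables must be paths or cycles, then achieving $s+1$ is NP-hard for every fixed $s\geq4$ with $s\equiv1\pmod3$. Thus, for strict preferences, the approximation threshold for the table size is $4/3$ for freely designed tables and teams, and $3/2$ for path tables.
\end{abstract}

\noindent\textbf{Keywords} Seat arrangement; team formation; stable partition; near-feasibility; approximation algorithm.

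\section{Introduction}

\subsection{Motivation}

Consider an organiser who must divide guests among a given number of tables. Two guests will walk off together if each prefers the other to everyone sitting next to them. The organiser wants to prevent this while keeping the tables small. The same question arises for project teams and shared flats.

Glitzner \cite{G} introduced this model together with a method for solving it. The method first computes a \emph{bundle}, which is a stable arrangement on paths with at most three vertices. It then packs these paths onto tables. The main algorithmic results \cite[Theorems 1.2 and 1.3]{G} show that the packing can be done optimally in polynomial time, for seatings and for teams. As the conclusion of \cite{G} points out, this is only a local form of optimality: an arrangement that breaks up the bundle may do better. We determine how close an efficient planner can come to the global optimum.

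\subsection{Our Contributions}

A \emph{$(t,s)$-seating} is a stable arrangement of all agents on $t$ tables with $s$ seats each. Seats may stay empty and, as in the problem definitions of \cite{G}, a table may be any connected graph. Teams (cliques) are covered by the same notion. Preference lists are complete throughout. We study the following two problems, whose input is a preference system rather than a bundle.

\problem{GlobalMinSeats}{A preference system and an integer $t\ge1$.}{A $(t,s)$-seating with $s$ minimum.}
\problem{GlobalMinTables}{A preference system and an integer $s\ge2$.}{A $(t,s)$-seating with $t$ minimum, if there is one.}

Our main result solves both problems up to one seat per table.

\begin{theorem}\label{thm:main}
There is a polynomial-time algorithm that, given a system of strict preferences and integers $t,s\geq1$, either returns a $(t,s+1)$-seating or correctly reports that no $(t,s)$-seating exists.
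\end{theorem}

Trying each value of $s$ solves \textsc{GlobalMinSeats} with additive error at most one. Trying each value of $t$ gives a seating that uses no more tables than the optimum of \textsc{GlobalMinTables}, with one more seat at each. No method that packs a bundle has these guarantees, even if it may choose the best bundle (Proposition~\ref{prop:gap}). The spare seat can be saved only for special table sizes.

\begin{theorem}\label{thm:exact}
Fix $s\ge2$. Given a system of strict preferences and an integer $t$, deciding whether a $(t,s)$-seating exists is in $\mathrm P$ if $s=2$ or $6\mid s$, and is NP-complete otherwise. The same holds if all tables must be paths or, for $s\geq3$, if all must be cycles.
\end{theorem}

Unlike the algorithms of \cite{G}, ours does not always produce path tables. This cannot be avoided unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:paths}
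Fix $s\ge4$ with $s\equiv1\pmod3$. Given a system of strict preferences and an integer $t$, it is NP-hard to distinguish the case that a $(t,s)$-seating on paths exists from the case that no $(t,s+1)$-seating on tables of maximum degree two exists.
\end{theorem}

Together with a simple packing bound (Lemma~\ref{lem:pack}), these results give the exact number of spare seats per table that a polynomial-time algorithm needs for strict preferences, assuming $\mathrm P\ne\mathrm{NP}$:
\begin{center}
\begin{tabular}{l|c|c}
Table size $s\ge3$ & Free shape, or teams & Paths, or cycles\\\hline
$s\equiv0\pmod6$ & 0 & 0\\
$s\equiv2,3,5\pmod6$ & 1 & 1\\
$s\equiv1,4\pmod6$ & 1 & 2
\end{tabular}
\end{center}

\begin{corollary}\label{cor:ratio}
Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation ratio for \textsc{GlobalMinSeats} is $4/3$ for strict preferences. It is $3/2$ if preferences are strict but tables must be paths, and it is $3/2$ if preferences may contain ties.
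\end{corollary}

With ties, our additive guarantee is one seat when $s\not\equiv1\pmod3$ and two seats otherwise. We do not know whether the latter can be improved. We also confirm the conjecture of \cite{G} that, for strict preferences, the bundle computed there has the fewest three-vertex paths (Proposition~\ref{prop:conj}). This follows quickly from a known theorem on agent deletion.

\subsection{Related Work}

\textbf{Stable matching.} Irving \cite{Irving} solved the \textsc{Stable Roommates} problem for strict preferences, and Ronn \cite{Ronn} showed that it becomes NP-complete with ties. Like \cite{G}, we build on Tan's stable partitions \cite{Tan}. Tan \cite{TanMax} and B\'erczi, Cs\'aji and Kir\'aly \cite{BCK} determined how many agents must be deleted to make an instance solvable. The proof in \cite{BCK} uses the fact that an agent who does badly forces its predecessor in the stable partition to do well. Our Lemma~\ref{lem:active} uses the same observation.

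\textbf{Near-feasibility.} Small capacity violations have been used to restore the existence of stable matchings by Nguyen and Vohra \cite{NV}, Cs\'aji \cite{Csaji} and Glitzner \cite{G2}, among others. Here the extra capacity serves to match an optimum that is NP-hard to compute.

\textbf{Seat arrangement and coalition formation.} Work on a given seating graph has concentrated on envy-freeness, exchange-stability and welfare \cite{Berriaud,Ceylan}. Preferences that depend only on the best member of a group were studied by Cechl\'arov\'a and Romero-Medina \cite{CR} and, for Pareto-optimality with fixed room sizes, by Cseh, Fleiner and Harj\'an \cite{CFH}. We know of no previous global guarantee for the two problems above.

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} gives definitions and establishes what bundles can achieve. Section~\ref{sec:algo} proves Theorem~\ref{thm:main}. Section~\ref{sec:hard} proves the intractability results, and Section~\ref{sec:concl} lists open problems.

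\section{Formal Definitions and Preliminary Results}\label{sec:prelim}

\subsection{Formal Definitions}

A \emph{preference system} consists of a set $A$ of $n\ge2$ agents and, for each $a\in A$, a weak order $\succsim_a$ on the other agents. Every agent ranks being alone below every other agent. Preferences are strict unless stated otherwise.

\begin{definition}[Stability \cite{G}]
An \emph{arrangement} places the agents on distinct vertices of a graph. Let $b(a)$ be the best neighbour of $a$, with $b(a)=a$ if $a$ has none. Distinct agents $a,a'$ \emph{block} if $a'\succ_a b(a)$ and $a\succ_{a'}b(a')$. The arrangement is \emph{stable} if no pair blocks.
\end{definition}

Adding edges preserves stability. Hence, when the table shape is free, a $(t,s)$-seating is just a partition of $A$ into at most $t$ sets of size at most $s$ that is stable when all agents in a set are neighbours. A $(t,s)$-seating requires $n\le st$. It also requires $s\ge2$, since two agents without neighbours block.

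We use one classical tool from matching theory. Write $\nu(G)$ for the size of a maximum matching of $G$.

\begin{theorem}[Gallai--Edmonds; see \cite{LP}]\label{thm:GE}
In any graph $G$ one can find, in polynomial time, a maximum matching and a vertex set $S$ with the following properties. Every even component of $G-S$ has a perfect matching. Every odd component has a perfect matching after any one vertex is deleted. The vertices of $S$ can be assigned to distinct adjacent odd components. Finally, $\nu(G)=|S|+\sum_K\fl{|K|/2}$, where $K$ ranges over the components of $G-S$.
\end{theorem}

\subsection{Stable Partition Background}

\begin{theorem}[Tan \cite{Tan}]\label{thm:tan}
For strict preferences one can compute, in $O(n^2)$ time, a permutation $\Pi$ of $A$ whose cycles have length two or odd length, such that
\begin{enumerate}
\item[(T1)] $\Pi(a)\succsim_a\Pi^{-1}(a)$ for all $a$, and
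\item[(T2)] no distinct $a,a'$ satisfy both $a'\succ_a\Pi^{-1}(a)$ and $a\succ_{a'}\Pi^{-1}(a')$.
\end{enumerate}
\end{theorem}

Fix such a \emph{stable partition} $\Pi$. By (T2) it has at most one fixed point. An \emph{odd cycle} will mean a cycle of $\Pi$ of odd length at least three, and a \emph{triangle} is one of length three. Let $r$ be the number of odd cycles.

We say that $a$ \emph{accepts} $x\ne a$ if $x\succsim_a\Pi^{-1}(a)$. By (T1), agents that are consecutive on a cycle accept each other. By (T2) and strictness, agents on different cycles never accept each other mutually. In particular, nobody accepts the fixed point. Property (T2) also gives the following sufficient condition for stability:
\begin{equation}\label{eq:sound}
\text{every agent other than the fixed point has a neighbour that it accepts.}
\end{equation}

Cut each odd cycle into one triple and some pairs of consecutive agents. We call these sets and the transpositions of $\Pi$ the \emph{blocks}. Laid out as paths, together with the fixed point, they satisfy \eqref{eq:sound}. This is the bundle of \cite{G}. If there are ties, they are first broken arbitrarily, since a stable arrangement stays stable when the ties are restored.

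\subsection{The Power and Limits of Bundles}

\begin{lemma}\label{lem:pack}
Let $n\le st$, and allow ties. The bundle can be packed in polynomial time onto $t$ path tables with
\begin{enumerate}
\item[(a)] $s$ seats, if $6\mid s$;
\item[(b)] $s+1$ seats, if $r\le t\fl{(s+1)/3}$, which always holds when $s\not\equiv1\pmod3$;
\item[(c)] $s+2$ seats, if $s\equiv1\pmod3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Combine the pairs in threes and the triples in twos. At most two pairs, one triple and the fixed point remain. If they contain at most six agents, they form at most one group. Otherwise they contain seven or eight agents and form two groups of size at most six. This gives $\lceil n/6\rceil\le st/6$ groups, and each table takes $s/6$ of them.

(b) Place the triples first, and then the pairs and the fixed point one at a time. While some agent is unseated, some table has at most $s-1$ agents, and so has two free seats. If $s\not\equiv1\pmod 3$, then $r\le st/3\le t\fl{(s+1)/3}$.

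(c) Apply (b) to $s+1$.
\end{proof}

\begin{proposition}\label{prop:conj}
For strict preferences, every stable arrangement that fills a disjoint union of paths with at most three vertices has at least $r$ paths with three vertices.
\end{proposition}
\begin{proof}
From each three-vertex path delete the end that the middle agent likes less. All remaining agents keep their best neighbours, so the remaining edges form a stable matching of the remaining agents. At least $r$ agents must be deleted before a stable matching exists \cite[Theorem 4 and Claim 6]{BCK}; see also \cite{TanMax}.
\end{proof}

A \emph{rigid triple} consists of three cyclically ordered agents, each ranking the next one first and the previous one second.

\begin{proposition}\label{prop:gap}
For every $s=3k+1\geq4$ there are strict preferences that admit a $(3,s)$-seating, while packing any bundle onto three tables requires $s+2$ seats.
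\end{proposition}
\begin{proof}
Take $3k$ rigid triples and agents $a_1,a_2,a_3$. Agent $a_i$ ranks a member of the $i$th rigid triple first, followed by $a_{i+1}$ and $a_{i-1}$ (indices modulo three). Seat each $a_i$ with $k$ rigid triples, including the $i$th. Then everyone has their first choice. The rigid triples and $(a_1\,a_2\,a_3)$ form a stable partition. By Proposition~\ref{prop:conj}, every bundle has $3k+1$ three-vertex paths, and one of the three tables must take at least $k+1$ of them.
\end{proof}

\section{Constructing Seatings with One Spare Seat}\label{sec:algo}

By Lemma~\ref{lem:pack}(b), it remains to prove Theorem~\ref{thm:main} when
\[
s=3k+1\ge4,\qquad n\le st,\qquad d:=r-kt>0 .
\]
We assume this throughout the section. Since $3r\le n$, we have $3d\le t$.

The bundle has $d$ triples too many. We remove them by letting agents from odd cycles join other blocks as guests. The guests are selected by a maximum matching, and Theorem~\ref{thm:GE} shows that this selection is good enough whenever a $(t,s)$-seating exists. The case $s=4$ needs a second round of matching.

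\subsection{Guests and Ports}

Call a partition of $A$ \emph{sound} if its parts have at most $3k+2$ agents and it satisfies \eqref{eq:sound} when the parts are cliques. Its \emph{weight} is $\sum_X\fl{|X|/3}$, summed over its parts. The bundle is sound and has weight $r$. The \emph{gain} of a rearrangement is the amount by which it reduces the weight.

\begin{lemma}\label{lem:weight}
A sound partition of weight at most $kt$, with at most $t$ parts of size at least four, can be packed into a $(t,s+1)$-seating.
\end{lemma}
\begin{proof}
Put the parts of size at least four on different tables. A table holding such a part $X$ still has room for $k-\fl{|X|/3}$ triples, and any other table has room for $k$. Hence all parts of size three fit. Add the smaller parts as in Lemma~\ref{lem:pack}(b).
\end{proof}

\begin{definition}[Port graph]
For each block $B$, the \emph{port graph} $G$ has a clique $Q_B$ of vertices called \emph{ports}. Each port \emph{serves} some agents of $B$.
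\begin{itemize}
\item A pair has $2k$ ports and a triple has $4k-2$ ports, each serving the whole block.
\item As an exception, if $k=1$, the triple of a cycle of length at least five has four ports. One serves the whole triple, and the others serve one agent each (a different agent for each port).
\end{itemize}
In addition, $G$ has a \emph{cycle vertex} for each odd cycle $C$, also denoted by $C$. It is adjacent to a port if some agent of $C$ accepts an agent outside $C$ that the port serves. Two cycle vertices are adjacent if an agent of one accepts an agent of the other.
\end{definition}

Every $|Q_B|$ is even. Let $\mu=\frac12\sum_B|Q_B|$. Cliques are a standard way to express parity conditions in matching problems (compare \cite{Cor}). Here they make every two guests at a block count once.

\begin{lemma}\label{lem:host}
Let $C$ be a cycle of $\Pi$. Suppose that agents from distinct other odd cycles, called \emph{guests}, are assigned to distinct ports of the blocks of $C$, and that each guest accepts an agent served by its port. Let block $B$ have $g_B$ guests. Then $C$ and the guests' cycles can be rearranged into sound parts with gain at least $\sum_{B\subseteq C}\fl{g_B/2}$. The gain is at least one more than this if $C$ is odd and has a guest. Every resulting part of size at least four contains a guest.
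\end{lemma}
\begin{proof}
To \emph{admit} a guest, add it to its block and pair up the rest of its own cycle consecutively. This lowers the weight of that cycle by one. We use two estimates.
\begin{enumerate}
\item[(P)] A pair with $g\le3k$ guests admits all of them and gains $g-\fl{(g+2)/3}\ge\fl{g/2}$.
\item[(T)] A triple with $1\le g\le4k-1$ guests gains at least $\fl{g/2}+1$. Indeed, if $g\le3k-1$, it admits all of them and gains $g-\fl{g/3}>g/2$. Otherwise it admits $3k-1$ of them and gains $2k\ge\fl{g/2}+1$.
\end{enumerate}
These prove the lemma except in two cases.

First, suppose that $C$ is odd and has guests, but its triple has none. Write $C=(v_1\,v_2\dots)$ with triple $\{v_1,v_2,v_3\}$, and let $\{v_{2i},v_{2i+1}\}$ be the first pair with guests. Extend this pair to a triple by adding $v_{2i-1}$, and pair up $v_1,\dots,v_{2i-2}$ consecutively. Now apply (T) and (P).

Second, suppose that an exceptional triple has four guests. For one of its two end agents, say $x$, three guests accept an agent of the pair that remains when $x$ is removed. This pair gains two by (P). Move $x$, with the guest at its own port, to the pair $B'$ next to $x$ on the cycle. This gives a triple with $g_{B'}+1\le3$ guests, which gains at least $\fl{g_{B'}/2}+1$ by (T).
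\end{proof}

\begin{lemma}\label{lem:round}
If $G$ has a matching $M$ with $|M|-\mu\ge d$, then a $(t,s+1)$-seating can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $F$ consist of the edges of $M$ that meet a cycle vertex, and let $g_B$ of them meet $Q_B$. The \emph{value} of $F$ is $\sum_B\fl{g_B/2}$ plus the number of its edges between two cycle vertices. At most $g_B+\fl{(|Q_B|-g_B)/2}=|Q_B|/2+\fl{g_B/2}$ edges of $M$ meet $Q_B$. Hence the value is at least $|M|-\mu\ge d$. By discarding edges we may assume that $|F|\le2d$ and that the value is $d$.

Each edge of $F$ has a \emph{client} and a \emph{host}. For an edge at a port, the client is its cycle vertex and the host is the cycle that owns the port. For an edge between two cycle vertices, choose the roles so that an agent of the client accepts an agent of the host. Each cycle is the client of at most one edge. Define
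\[
\Psi=\sum_B\fl{g_B/2}+\#\{\text{odd cycles that are hosts but not clients}\}.
\]
The hosts of the edges between cycle vertices are distinct and are not clients. So $\Psi$ is at least the value of $F$.

While some cycle is both a host and a client, delete the edge of which it is the client. That cycle then contributes one more to $\Psi$. The host of the deleted edge contributes at most one less: if it ceases to be a host, then the edge was its only one and no term $\fl{g_B/2}$ changes. Thus $\Psi$ never decreases.

Next, delete every edge between cycle vertices whose host also hosts an edge at a port. This does not change $\Psi$. Each remaining edge between cycle vertices is the only edge of its host, so it can be redirected to a suitable port of that host.

No cycle is now both a host and a client, and we can apply Lemma~\ref{lem:host} to all hosts independently. The total gain is at least $\Psi\ge d$, so the resulting weight is at most $kt$. At most $|F|\le2d\le t$ parts have size at least four. Apply Lemma~\ref{lem:weight}.
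\end{proof}

\subsection{Comparison with an Arbitrary Seating}

Fix any $(t,s)$-seating, with clique tables and best neighbours $b(\cdot)$. It is used only in the analysis. Call an agent $a$ \emph{content} if it accepts $b(a)$.

\begin{lemma}\label{lem:active}
Every odd cycle contains two content agents that are not each other's best neighbours.
\end{lemma}
\begin{proof}
Suppose that $a$ lies on the cycle and is not content, and let $p=\Pi^{-1}(a)$. Then $p$ is not at the table of $a$, and $p\succ_a b(a)$. Stability and strictness give $b(p)\succ_p a\succsim_p\Pi^{-1}(p)$. So $p$ is content and $b(p)\ne\Pi^{-1}(p)$.

It follows that more than half of the agents on the cycle are content. If at least three are, then two of them are as required. Otherwise the cycle is a triangle $\{a,p,\Pi^{-1}(p)\}$ in which $a$ is not content, and the other two agents are as required.
\end{proof}

Choose two such agents in each odd cycle and call them \emph{active}. No two active agents are each other's best neighbours, because agents on different cycles do not accept each other mutually.

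Let $S$ be a set of vertices of $G$, and divide the other vertices into \emph{classes} with no edges between different classes. We use the following terms.
\begin{itemize}
\item An odd cycle is \emph{free} if it has no cycle vertex outside $S$. An agent in a block is \emph{open} if all ports that serve it lie in $S$.
\item Each active agent $a$ of a cycle that is not free has a \emph{pointer} $a\to b(a)$. The pointer belongs to the class of its cycle.
\item A \emph{cluster} is a connected component of the graph on $A$ formed by the pointers. It is \emph{mixed} if it has pointers from different classes.
\end{itemize}
Each cluster lies at one table. A cluster with $e$ pointers is either a tree on $e+1$ agents, directed towards a root, or a unicyclic graph on $e\ge3$ agents. Define its \emph{loss} $\lambda$ to be $\fl{e/3}$ in the first case and $\lceil e/3\rceil$ in the second.

\begin{lemma}\label{lem:loss}
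Let $\varphi$ be the number of free cycles.
\begin{enumerate}
\item[(a)] $2d\le2\varphi+\sum_X\lambda(X)$, where $X$ ranges over all clusters.
\item[(b)] A cluster with $e$ pointers has loss at most $e/2$. If a class $K$ contains $c_K$ cycle vertices, then the clusters whose pointers all belong to $K$ have total loss at most $2\fl{c_K/2}$.
\item[(c)] Consecutive pointers $a\to a'\to a''$ belong to the same class. A mixed cluster is a tree with an open root, and its loss is at most $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $f(m)=\fl{2m/3}$ is superadditive, and $f(3k+1)=2k$. Hence $\sum_Xf(|X|)\le2kt$. A cluster $X$ with $e$ pointers has $f(|X|)=e-\lambda(X)$, and there are $2(r-\varphi)$ pointers in total. So $2(r-\varphi)-\sum_X\lambda(X)\le2kt$.

(b) For both kinds of cluster we have $\lambda\le e/2$, with equality only if $e\in\{0,4\}$. The class has $2c_K$ pointers, so the total loss is at most $c_K$. Equality requires these pointers to be divided into groups of four, and then $c_K$ is even.

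(c) Since $a$ accepts $a'$, their cycles are equal or adjacent in $G$. This proves the first claim. It follows that unicyclic clusters are not mixed. It also follows that a mixed tree has two pointers into its root $x$ from cycles $C,C'$ in different classes. Neither cycle contains $x$, as otherwise $C$ and $C'$ would be adjacent. So both are adjacent to every port serving $x$, and all these ports must lie in $S$. Finally, a tree has at most $3k$ pointers.
\end{proof}

Write $\pi_B=2\fl{|Q_B\cap S|/2}$. For every block $B$, other than a triangle when $k=1$, we have
\begin{equation}\label{eq:open}
k\cdot\#\{\text{open agents of }B\}\le\pi_B .
\end{equation}
Indeed, if an ordinary block has an open agent, then $Q_B\subseteq S$. Then \eqref{eq:open} is clear for pairs, and for triples it follows from $3k\le4k-2$ when $k\ge2$. If an exceptional triple has $o\ge1$ open agents, then $o+1$ of its ports lie in $S$. Also, since $|Q_B|$ is even,
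\begin{equation}\label{eq:ports}
2|Q_B\cap S|+2\fl{|Q_B\setminus S|/2}=|Q_B|+\pi_B .
\end{equation}

\begin{proposition}\label{prop:large}
If $k\ge2$ and a $(t,s)$-seating exists, then $\nu(G)-\mu\ge d$.
\end{proposition}
\begin{proof}
Take $S$ from Theorem~\ref{thm:GE}, and let the classes be the components of $G-S$. Lemma~\ref{lem:loss} and \eqref{eq:open} give
\[
2d\le2\varphi+\sum_K2\fl{c_K/2}+\sum_B\pi_B .
\]
Each clique $Q_B\setminus S$ lies within one component. So, by \eqref{eq:ports},
\[
2\nu(G)=2|S|+\sum_K2\fl{|K|/2}\ge2\varphi+\sum_K2\fl{c_K/2}+2\mu+\sum_B\pi_B\ge2d+2\mu .\qedhere
\]
\end{proof}

\subsection{Tables with Four Seats}\label{sec:four}

Now let $k=1$. Inequality \eqref{eq:open} can fail, because a triangle has only two ports but may contain the roots of three mixed trees. We repair this by allowing such a triangle to be split.

Take $S$ from Theorem~\ref{thm:GE}. A \emph{hub} is a triangle whose cycle vertex and both ports lie in $S$. For every hub, delete its cycle vertex and the edge between its ports. To \emph{split} a hub $h$ at an agent $w\in h$, replace its two ports by four new, pairwise non-adjacent vertices, and put them in $S$:
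\begin{itemize}
\item one port serving $h$ and two ports serving $h\setminus\{w\}$, joined to the remaining cycle vertices by the usual rule;
\item one \emph{exit}, joined to each remaining cycle vertex whose cycle contains an agent that $w$ accepts.
\end{itemize}
None of these operations changes $G-S$. Split hubs one at a time, each at most once, for as long as this is possible while $S$ can still be assigned to distinct adjacent odd components of $G-S$. Each such test is a bipartite matching problem.

From now on, $G$ and $S$ denote the final graph and set. The assignment of $S$ extends to a matching $M$ with
\[
|M|=|S|+\sum_K\fl{|K|/2},
\]
summed over the components of $G-S$. Let $\ell$ be the number of hubs and $\sigma$ the number of split hubs. Let $\mu'$ be half the number of ports that do not belong to hubs, and put $\gamma=|M|-\mu'-\sigma$.

\begin{lemma}\label{lem:round4}
If $\gamma\ge d$, then a $(t,5)$-seating can be found in polynomial time.
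\end{lemma}
\begin{proof}
Follow the proof of Lemma~\ref{lem:round}, but do not discard edges at the start. The ports and exit of a hub are its \emph{hub vertices}. Regard an edge of $M$ at a hub vertex as having its cycle vertex as client. Count each such edge once in $\Psi$, and let the other terms of $\Psi$ range over non-hubs. Initially $\Psi\ge|M|-\mu'$. Deleting a hub edge whose client is also a host leaves $\Psi$ unchanged. So we again reach a state in which no client is a host, without decreasing $\Psi$.

An unsplit hub with $j\le2$ edges admits $j$ guests and gains $j$. We claim that a split hub with $j$ edges gains at least $j-1$. If $j\le3$, it has at least $j-1$ guests and can admit that many.

If $j=4$, cut the cycle at the exit into pairs and a triple $T$ that contains an agent accepted by $w$. Move $w$ to $T$. The pair $h\setminus\{w\}$ admits the guests at its two ports. The third guest joins $T\cup\{w\}$ if it accepts $w$, and joins the pair otherwise. Five odd cycles have now been turned into pairs and two parts of size at most five. The gain is three.

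The total gain is therefore at least $\Psi-\sigma\ge\gamma\geq d$. The weight is at most $t$, so at most $t$ parts have size at least four. Apply Lemma~\ref{lem:weight}.
\end{proof}

\begin{proposition}\label{prop:four}
If a $(t,4)$-seating exists, then $\gamma\ge d$.
\end{proposition}
\begin{proof}
We first choose a suitable subset of $S$, then show that no hub is overloaded, and finally repeat the count of Proposition~\ref{prop:large}. Lemma~\ref{lem:loss} applies to the modified graph with the same proof, and hubs are always free. Since $s=4$, every cluster with positive loss has at least three pointers. A tree with three pointers, which we call a \emph{full tree}, has loss one and fills its table.

\medskip\noindent\emph{Step 1: choosing the classes.}
For a set $Z$ of odd components of $G-S$, let $S(Z)$ consist of the vertices of $S$ whose adjacent odd components all lie in $Z$. Put $\rho(Z)=|Z|-|S(Z)|$. By the assignment of $S$, we have $\rho\ge0$ and $\rho(\varnothing)=0$. The indicator of ``$Z$ contains a given set'' is supermodular. Hence $\rho$ is submodular, and so $\rho(Z\cup Y)\le\rho(Z)+\rho(Y)$.

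Given $Z$, define free cycles, open agents, pointers and the numbers $\pi_B$ with respect to $S_Z=S\setminus S(Z)$. The classes are the odd components outside $Z$ and one further class $R$. The class $R$ consists of $S(Z)$, the components in $Z$ and the even components. There are no edges between classes. Call the pointers of $R$ \emph{rich}.

A hub is \emph{settled} if each of its three agents is the root of a full tree with three rich pointers. Let $\eta(Z)$ be the number of settled hubs. When $Z$ grows, pointers are only added, rich pointers stay rich, and a full tree rooted in a hub does not change. So settled hubs stay settled. Fix an inclusion-wise maximal $Z$ with
\[
\rho(Z)\le\eta(Z).
\]
Such a set exists because $\varnothing$ satisfies the inequality.

\medskip\noindent\emph{Step 2: no unsplit hub has three agents that are all roots of full trees with at most one rich pointer.}
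Suppose that $h=\{w_1,w_2,x\}$ is such a hub, with active agents $w_1,w_2$. For $a\in h$, let $I(a)$ be the set of odd components that contain a cycle with an agent accepting $a$. Let $O(a)$ be the set of odd components that contain a cycle with an agent accepted by $a$. Put $I=I(w_1)\cup I(w_2)\cup I(x)$. By Lemma~\ref{lem:loss}(c), all pointers in the tree of $a$ are rich with respect to any superset of $Z\cup I(a)$. We make two observations.

\emph{(i) If $Y\supseteq I$, then $\rho(Y)\ge2$.} The hub $h$ is settled for $Z\cup Y$ but not for $Z$. If $\rho(Y)\le1$, then $\rho(Z\cup Y)\le\eta(Z)+1\le\eta(Z\cup Y)$. This contradicts the maximality of $Z$.

\emph{(ii) If $Y$ contains $I(x)$, $O(w_1)$ or $O(w_2)$, then $\rho(Y)\ge1$.} If $\rho(Y)=0$, then $Y\subseteq Z$ by maximality. If $I(x)\subseteq Z$, then the tree of $x$ has three rich pointers, a contradiction. So suppose that $O(w_i)\subseteq Z$, and let $y=b(w_i)$. The tree of $w_i$ fills its table, so $y$ lies in it and has a pointer. This pointer is rich because $w_i$ accepts $y$. It does not lead to $w_i$, since $y$ and $w_i$ are both active. Hence it is followed by a second rich pointer, again a contradiction.

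Now consider why $h$ cannot be split at $w_i$, for $i=1,2$. Write $[\,\cdot\,]$ for an indicator, and put $I_i=I(x)\cup I(w_{3-i})$. By Hall's theorem, there is a set $Y_i$ of odd components with
\[
\rho(Y_i)+2[I\subseteq Y_i]<[I\subseteq Y_i]+2[I_i\subseteq Y_i]+[O(w_i)\subseteq Y_i].
\]
If $I\subseteq Y_i$, then $\rho(Y_i)\le1$, contrary to (i). If $I_i\not\subseteq Y_i$, then $\rho(Y_i)=0$ and $O(w_i)\subseteq Y_i$, contrary to (ii). Hence $I_i\subseteq Y_i$, $I\not\subseteq Y_i$ and $\rho(Y_i)\le2$. In particular, $Y_1\cup Y_2\supseteq I$ and $Y_1\cap Y_2\supseteq I(x)$.

The function $\rho(Y)+2[I\subseteq Y]$ is submodular, because it is $\rho$ computed without the two ports of $h$. Therefore
\[
\rho(Y_1\cup Y_2)+2+\rho(Y_1\cap Y_2)\le\rho(Y_1)+\rho(Y_2)\le4 .
\]
By (i) and (ii), the left side is at least five. This proves Step 2.

\medskip\noindent\emph{Step 3: counting.}
Let $\varphi'$ be the number of cycle vertices in $S_Z$, so that there are $\varphi'+\ell$ free cycles. Let $j_h$ be the number of vertices of hub $h$ in $S_Z$. Below, $K$ ranges over the odd components outside $Z$, and $B$ over the blocks that are not hubs. The clusters with positive loss are of three kinds.
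\begin{itemize}
\item \emph{Clusters with at least two rich pointers.} Each has loss at most half its number of rich pointers, by Lemma~\ref{lem:loss}(b,c). Each of the three trees of a settled hub has loss $1$ rather than $3/2$. There are $2c_R$ rich pointers, so the total loss is at most $c_R-\eta(Z)$.
\item \emph{Other clusters that are not mixed.} Their total loss is at most $\sum_K2\fl{c_K/2}$.
\item \emph{Mixed full trees with at most one rich pointer.} Their roots are open. At most $\pi_B$ of them are rooted in $B$. This follows from \eqref{eq:open} unless $B$ is a triangle. If a triangle that is not a hub has an open agent, then $\pi_B=2$ and its cycle vertex is outside $S$. It then has two pointers and so contains at most one root.

At most $j_h$ of these trees are rooted in a hub $h$. If $h$ is unsplit, an open agent implies $j_h=2$, and Step 2 applies. If $h$ is split at $w$, then $w$ being open implies $j_h\geq1$, and another agent being open implies $j_h\ge3$.
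\end{itemize}
Lemma~\ref{lem:loss}(a) now yields
\begin{equation}\label{eq:W}
2d+\eta(Z)\le W:=2\varphi'+2\ell+c_R+\sum_K2\fl{c_K/2}+\sum_B\pi_B+\sum_hj_h .
\end{equation}
On the other hand, the formula for $|M|$ gives
\[
2|M|+\rho(Z)=2|S_Z|+|R|+\sum_K2\fl{|K|/2}.
\]
The cycle vertices contribute $2\varphi'+c_R+\sum_K2\fl{c_K/2}$ to a lower bound on the right side. Each clique $Q_B\setminus S_Z$ lies in one class, so by \eqref{eq:ports} the ports of $B$ add at least $|Q_B|+\pi_B$. The $2\ell+2\sigma$ hub vertices lie in $S_Z\cup R$, and add $2\ell+2\sigma+\sum_hj_h$. Hence
\[
2|M|+\rho(Z)\ge W+2\mu'+2\sigma .
\]
Together with \eqref{eq:W} and $\rho(Z)\le\eta(Z)$, this gives $\gamma\ge d$.
\end{proof}

\subsection{The Algorithm}

\begin{algorithm}[!htb]
\caption{Finds a $(t,s+1)$-seating or rules out a $(t,s)$-seating}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{if} $s=1$ or $n>st$ \textbf{then return} ``none''
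\State compute $\Pi$ and the bundle
\State \textbf{if} $r\le t\fl{(s+1)/3}$ \textbf{then return} the seating of Lemma~\ref{lem:pack}(b)
\State $k\gets(s-1)/3$; $d\gets r-kt$; build the port graph $G$
\If{$k\ge2$}
\State \textbf{if} $\nu(G)-\mu\ge d$ \textbf{then return} the seating of Lemma~\ref{lem:round}
\Else
\State split hubs and compute $\gamma$ as in Section~\ref{sec:four}
\State \textbf{if} $\gamma\ge d$ \textbf{then return} the seating of Lemma~\ref{lem:round4}
\EndIf
\State \textbf{return} ``none''
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main}. Any seating that it returns is valid by the lemmas cited. The answer ``none'' in the last line is correct by Propositions~\ref{prop:large} and~\ref{prop:four}. The port graph is built only if $kt<r$, so it has $O(kn)=O(n^2)$ vertices. The algorithm solves one general matching problem and $O(n^2)$ bipartite ones. All other steps are clearly polynomial.
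\end{proof}

\section{Intractability Results}\label{sec:hard}

\subsection{A Common Construction}

Let $H=(V,E)$ be a graph or a $3$-uniform hypergraph without isolated vertices, and let $m\in\{0,1,2\}$. A \emph{rigid block} is a rigid triple, or a \emph{rigid pair} of agents who rank each other first. Each reduction uses one of these two kinds.

For every $e\in E$, create a rigid block $R_e$, with a designated member $r_{v,e}$ for each $v\in e$. For every $v\in V$, create the following \emph{core} agents, whose lists begin as shown:
\begin{align*}
x_v&:\ \text{the agents }z_{v,e}\ (e\ni v)\text{ in any order},\ p_v^1,\dots,p_v^m; &
z_{v,e}&:\ r_{v,e},\ x_v\qquad(e\ni v);\\
p_v^i&:\ x_v,\ y_v^i,\ q_v^i;\qquad y_v^i:\ q_v^i,\ p_v^i; &
q_v^i&:\ p_v^i,\ y_v^i\qquad(1\le i\le m).
\end{align*}
Each core agent also has a private rigid block, and its list continues with one member of this block, its \emph{anchor}. We call the entries described so far, including those within rigid blocks, \emph{explicit}. All lists are then completed arbitrarily. We call $\{p_v^i,y_v^i,q_v^i\}$ an \emph{attached triple}.

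Let $N$ be the number of core agents, and put $t=N+|E|+2|V|$. Each reduction specifies integers $k\geq1$ and $0\le\Delta\le2|V|$. We add further rigid blocks until there are exactly $kt-\Delta$ of them.

\begin{lemma}\label{lem:forced}
Consider a stable arrangement on any graph. Call $v$ \emph{covered} if $x_v$ has a neighbour $z_{v,e}$.
\begin{enumerate}
\item[(a)] Each agent of a rigid block has a neighbour in that block, so the block lies at one table.
\item[(b)] If $p_v^i$ is not adjacent to $x_v$, then its attached triple lies at one table.
\item[(c)] If $v$ is not covered, then $z_{v,e}$ is adjacent to $r_{v,e}$ for every $e\ni v$.
\end{enumerate}
\end{lemma}
\begin{proof}
An agent with no neighbour in its rigid block would block with the member that ranks it first. This proves (a). The same argument proves (b), because the lists of an attached triple begin like those of a rigid triple once $x_v$ is ignored. If (c) fails, then $x_v$ and $z_{v,e}$ block.
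\end{proof}

For the converse directions we use \emph{layouts}. A layout for $U\subseteq V$ is an arrangement with the following edges.
\begin{itemize}
\item Each rigid block is a path. Members that receive a core agent as a neighbour are at its ends.
\item For $v\in U$, the agent $x_v$ is adjacent to its first choice. The other agents $z_{v,e}$ are adjacent to their anchors.
\item For $v\notin U$, each $z_{v,e}$ is adjacent to $r_{v,e}$. The agent $x_v$ is adjacent to all $p_v^i$, or to its anchor if $m=0$.
\item Each attached triple is in one of three states. It is \emph{closed} if it forms the path $p_v^i\,y_v^i\,q_v^i$. It is \emph{short} if it has the edges $x_vp_v^i$ and $y_v^iq_v^i$. It is \emph{long} if it has the edges $x_vp_v^i$ and $p_v^iq_v^i$, and $y_v^i$ is adjacent to its anchor.
\end{itemize}

\begin{lemma}\label{lem:layout}
Every layout is stable.
\end{lemma}
\begin{proof}
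Every agent has a neighbour among its explicit entries. So two blocking agents must be explicit entries of each other, and must not be adjacent. In a rigid triple or a closed attached triple, one end prefers the middle agent to the other end. In a short or long triple, $p_v^i$ has its first choice, and so does one of $y_v^i,q_v^i$.

The remaining pairs are $\{x_v,z_{v,e}\}$ and $\{x_v,p_v^i\}$. If $v\in U$, then $x_v$ has its first choice. If $v\notin U$, then $z_{v,e}$ has its first choice, and $p_v^i$ is adjacent to $x_v$.
\end{proof}

\subsection{The Spare Seat Is Necessary}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A $(t,2)$-seating exists exactly when $n\le2t$ and there is a stable matching, which can be tested efficiently \cite{Irving}. If $6\mid s$, a seating exists exactly when $n\le st$, by Lemma~\ref{lem:pack}(a). Membership in NP is clear.

For all other $s$, we reduce from \textsc{Vertex Cover} \cite{GJ}: is the minimum size $\tau(H)$ of a vertex cover at most a given $\kappa\le|V|$? This problem stays NP-hard for even $\kappa$ (add a disjoint edge if necessary). It also stays NP-hard for $3$-uniform hypergraphs (add a new vertex to each edge). In each case we show that a cover gives a seating on paths, and that a seating on any graph gives a cover. This handles all table shapes in the statement. The agents $r_{v,e}$ with $v\in e$ are taken to be distinct.

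We first note a consequence of Lemma~\ref{lem:forced} when $H$ is a graph and $m=0$. Every covered vertex $v$ gives a pair $\{x_v,z_{v,e}\}$ at one table. Every edge $e=uv$ with no covered end gives the pair $\{z_{u,e},z_{v,e}\}$ at the table of $R_e$. These pairs are disjoint. Adding one end of each such edge to the covered vertices gives a vertex cover. Hence there are at least $\tau(H)$ disjoint pairs of core agents, each at one table.

\medskip\noindent\emph{Case 1: $s=2k+1$.}
Use a graph, $m=0$, rigid pairs and $\Delta=\kappa$. A table holds at most $k$ disjoint pairs. So a seating implies $(kt-\kappa)+\tau(H)\le kt$, that is, $\tau(H)\le\kappa$.

Conversely, let $U$ be a cover of size $\kappa$. In its layout, each $R_e$ receives at most one core agent. The layout consists of $kt$ paths with two or three agents, and at most $N\le t$ of them have three. Give each table $k$ paths, at most one of which has three agents, and join them end to end.

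\medskip\noindent\emph{Case 2: $s=3k+1$.}
Use a graph, $m=0$, rigid triples, an even $\kappa$ and $\Delta=\kappa/2$. A table with $k-i$ rigid triples has room for at most $\fl{(3i+1)/2}\le2i$ disjoint core pairs. So a seating implies $\tau(H)\le2\Delta=\kappa$.

Conversely, take the layout of a cover of size $\kappa$, and join its $\kappa$ core pairs two at a time. This gives $kt$ paths with three or four agents, and at most $N$ of them have four. Give each table $k$ paths, at most one of which has four agents.

\medskip\noindent\emph{Case 3: $s=3k+2$ with $k\geq1$.}
Use a $3$-uniform hypergraph, $m=1$, rigid triples and $\Delta=\kappa$. Given a seating, let $U$ be the set of vertices $v$ such that $v$ is covered or $p_v^1$ is not adjacent to $x_v$. Each $v\in U$ has three of its core agents at one table: either its attached triple, or $p_v^1$, $x_v$ and some $z_{v,e}$. Each edge $e$ disjoint from $U$ has its three agents $z_{v,e}$ at the table of $R_e$. These are at least $\tau(H)$ disjoint triples. A table holds at most $k$ disjoint triples, so $\tau(H)\le\kappa$.

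Conversely, take the layout of a cover $U$ of size $\kappa$. Let the attached triple of $v$ be closed if $v\in U$, and short otherwise. Each $R_e$ receives at most two core agents, at different ends. So the layout consists of $kt$ paths with three to five agents, together with some pairs. There are at most $N$ pairs and paths with more than three agents in total, because each contains a core agent. Give each table $k$ of the $kt$ paths, and put the pairs and the paths with more than three agents on distinct tables.

\medskip
Every $s\ge3$ that is not a multiple of six falls under one of these cases.
\end{proof}

\subsection{The Freedom of Design Is Necessary}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Write $\alpha(H)$ for the independence number. Given a graph $H$ and an integer $\beta\geq1$, it is NP-hard to distinguish $\alpha(H)\ge2\beta$ from $\alpha(H)<\beta$; see, for example, \cite{Zuck}. Adding a vertex adjacent to all others does not change $\alpha$, so we may assume that there are no isolated vertices. We may also assume that $2\beta\le|V|$.

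Let $s=3k+1$. Use $m=2$, rigid triples and $\Delta=2|V|-\beta$. This time let $r_{u,e}=r_{v,e}$ for every edge $e=uv$.

Suppose that $\alpha(H)\ge2\beta$, and let $U$ be the complement of an independent set of size $2\beta$. In the layout for $U$, make the first attached triple of every vertex long. Make the second one closed for $v\in U$, and short otherwise. Each $R_e$ receives at most one core agent. The components without a rigid block are as follows.
\begin{itemize}
\item Each $v\in U$ has a path $z_{v,e}\,x_v\,p_v^1\,q_v^1$ and a closed triple.
\item Each $v\notin U$ has the path $q_v^1\,p_v^1\,x_v\,p_v^2$ and the pair $y_v^2\,q_v^2$.
\end{itemize}
Join the $2\beta$ pairs two at a time. The total number of paths is then
\[
(kt-\Delta)+2(|V|-2\beta)+2\beta+\beta=kt .
\]
Each has three or four agents, and at most $N\le t$ have four. So they can be packed onto $t$ paths with $s$ seats.

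Now suppose that there is a $(t,s+1)$-seating on tables of maximum degree two. For an edge $e=uv$, the agent $r_{v,e}$ has a neighbour in $R_e$. It is therefore adjacent to at most one of $z_{u,e}$ and $z_{v,e}$. By Lemma~\ref{lem:forced}(c), the vertices that are not covered form an independent set.

If $v$ is covered, then $x_v$ is adjacent to some $z_{v,e}$ and to at most one $p_v^i$. For each $i\in\{1,2\}$, either the $i$th attached triple or the set $\{z_{v,e},x_v,p_v^i\}$ lies at one table. This gives two disjoint triples. If $v$ is not covered, then either an attached triple or $\{p_v^1,x_v,p_v^2\}$ lies at one table. Hence there are at least $2|V|-\alpha(H)$ disjoint core triples, each at one table.

A table with $3k+2$ seats holds at most $k$ disjoint triples. Counting the rigid triples too, we obtain $(kt-\Delta)+2|V|-\alpha(H)\le kt$. Thus $\alpha(H)\ge\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
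Let $s_*\geq2$ be the optimum. For strict preferences and free shapes, we solve the case $s_*=2$ exactly. Otherwise Theorem~\ref{thm:main} gives at most $s_*+1\le\frac43s_*$ seats. A smaller ratio would decide the case $s=3$ of Theorem~\ref{thm:exact}.

In the other two settings, Lemma~\ref{lem:pack} gives path tables with at most $s_*+1$ seats if $s_*\le3$, and at most $s_*+2$ seats otherwise. Both bounds are at most $\frac32s_*$. For path tables, a smaller ratio would distinguish $s_*\le4$ from $s_*\ge6$, which is NP-hard by Theorem~\ref{thm:paths}. With ties, take $n$ even and $t=n/2$. Then $s_*=2$ exactly when there is a perfect matching in which no two agents strictly prefer each other to their partners. Deciding this is NP-complete \cite{Ronn}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For complete strict preferences, a planner who may design the tables can match every stable arrangement in polynomial time at the cost of one seat per table. We determined the table sizes at which this seat is needed, and those at which path or cycle tables need a second one.

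Two questions remain open. The first is whether one spare seat suffices when there are ties and $s\equiv1\pmod3$. Our proof uses strictness to rule out two active agents being each other's best neighbours. The second is how well \textsc{GlobalMinTables} can be approximated when no spare seat is allowed and $6\nmid s$.

\end{document}
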